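# Deterministic Cake Cutting is a Piece of Cake in One Turn Each, but Not in a Hurry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arndt, Im, Moseley and Pruhs showed that a deterministic algorithm can divide a cake proportionally among $n$ players with $O(n)$ cuts, if evaluations are not counted. We ask who has to make these cuts, and when. We give a deterministic algorithm with $O(n)$ cuts in which the players take the knife once each, in any order, and nobody cuts more than $\lceil\log_2 n\rceil+2$ times. For deterministic algorithms that assign subintervals, the latter bound is optimal up to an additive constant. In contrast, the cuts cannot be made in few parallel rounds. For $\log_2 n\le r\le n$, the optimal number of cuts for a deterministic $r$-round algorithm is $\Theta\big(n\log n/\log(2r/\log_2 n)\big)$, whether or not the pieces are subintervals. So linearly many cuts can be achieved in $n^{\epsilon}$ rounds for every fixed $\epsilon>0$, but not in $n^{o(1)}$ rounds.

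## 1 Introduction

### 1.1 Problem Statement

We work in the Robertson-Webb model [9, 12]. The cake is $[0,1]$. Each of $n$ players $p$ has a nonnegative density of total mass 1, and $V_p(x,y)$ is its integral over $(x,y)$. There are two queries.

- The *cut* $\mathrm{Cut}_p(\alpha)$ returns some $y$ with $V_p(0,y)=\alpha$. We say that $p$ makes this cut. A point is *known* if it is 0, 1, or the answer to an earlier cut.
- The *evaluation* $E_p(y)$ returns $V_p(0,y)$ for a known point $y$.

The algorithm assigns disjoint pieces, each a union of intervals with known endpoints. It is *proportionally fair* if every player values their piece at least $1/n$. Throughout, evaluations are free, players are truthful, and logarithms are base 2.

We consider two ways to schedule the cuts. A *turn* is a maximal run of consecutive cuts by one player. A *round* is a set of cuts that are all specified before any of them is answered. Any number of evaluations, chosen adaptively, may follow each round.

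### 1.2 Essential Background

The divide-and-conquer algorithm of Even and Paz [7] runs in $\lceil\log n\rceil$ rounds, with each player cutting at most once per round. Even and Paz conjectured that $O(n)$ cuts are impossible deterministically.

Arndt, Im, Moseley and Pruhs [1] refuted this with their Late-Early algorithm. They report an $\Omega(n\log n)$ lower bound for *position-oriented* algorithms that assign subintervals, meaning algorithms that finish with one value $j/n$ before starting on another. This led them toward *player-oriented* algorithms, which stay with one player instead. Late-Early goes part of the way. It interleaves the cuts of two players, and it may call on the same player in many recursive calls. Its recursion can also have linear depth.

So Late-Early saves cuts, but it guarantees neither the even division of labor nor the parallelism of Even and Paz's algorithm. This raises our question:

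> How must the cuts of a linear-cut algorithm be scheduled? Can it be fully player-oriented, and how unequal and how sequential does it have to be?

The closest earlier work on rounds is by Brânzei, Paparas and Recker [4]. For $r\le\log n$ rounds and pieces that are subintervals, they show that the optimal number of cuts *plus evaluations* is $\Theta(rn^{1+1/r})$. In that measure further rounds do not help, because deterministic algorithms always need $\Omega(n\log n)$ queries [6, 12]. As Late-Early shows, such lower bounds need not hold for cuts alone.

### 1.3 Our Results

Our first result is that an algorithm can be fully player-oriented, with no say over the order of the players, and with almost the same per-player bound as Even and Paz's algorithm.

**Theorem 1.1.** *There is a deterministic proportionally fair algorithm, the One-Turn algorithm, that assigns subintervals and makes at most $11n$ cuts. Each player has at most one turn, consisting of at most $\lceil\log n\rceil+2$ cuts. The order of the turns may be chosen by an adversary.*

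**Theorem 1.2.** *Every deterministic proportionally fair algorithm that assigns subintervals has an instance on which some player makes at least $\lfloor\log(n+1)\rfloor-1$ cuts.*

Parallelism, on the other hand, must be given up, and we determine at what rate.

**Theorem 1.3.** *Let $n\ge4$ and $1\le r\le n$. The optimal worst-case number of cuts of a deterministic proportionally fair algorithm with $r$ rounds is*

$$
\Theta\big(r\,n^{1+1/r}\big)\ \text{ if } r\le\log n,
\qquad\qquad
\Theta\left(\frac{n\log n}{\log(2r/\log n)}\right)\ \text{ if } r\ge\log n .
$$

*The upper bounds assign subintervals. The lower bounds hold for arbitrary pieces. They hold even if all densities are positive and each player need only receive value $\eta$, for any $\eta=\eta(n)>0$.*

The upper bound for $r=O(\log n)$ was known [4, 7]. The upper bound for larger $r$ and both lower bounds on cuts alone are, to our knowledge, new. The theorem has three consequences for deterministic algorithms.

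- Even and Paz's algorithm makes an asymptotically optimal number of cuts among algorithms with $O(\log n)$ rounds.
- Their conjecture is true for algorithms with $n^{o(1)}$ rounds, even for approximate fairness.
- Their conjecture is false for algorithms with $n^\epsilon$ rounds, for every fixed $\epsilon>0$.

Section 2 is an informal overview. Sections 3 and 4 give the algorithms, and Section 5 gives the lower bounds.

## 2 The Story Behind the Results

Late-Early looks for a position $j$ at which a player $q$ is late, meaning that many others reach value $j/n$ before $q$ does, while $q$ is early at $j+1$. It would like to give $q$ the piece between these two cuts. The obstacle is an *inside* player, who also wants that piece. Late-Early therefore splits the cake at the first of the two cuts and sends $q$ to the right, together with the inside players.

Our starting observation is that an inside player can take over $q$'s role on the right, which frees $q$ to go left. So, roughly, either $q$ gets a piece at once or we may choose $q$'s side. We use this choice to separate $q$ from the one player in the subproblem who has already had a turn. When everybody has had a turn, everybody is alone.

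To save rounds we need splits that are not too lopsided. Among any $2g+2$ of $k$ players, someone is late at position $g$ and early at position $k-g$. That player yields a split with at least $g$ players on each side, for $O(g)$ cuts. Hence $O(R)$ rounds and $O(n)$ cuts shrink all subproblems by a factor of about $R$.

The lower bound says that nothing better is possible. Players who cut simultaneously can all be given the same cut point, so that their cuts do not separate them from each other. An adversary can arrange that a player's value is located only by *the rounds in which that player cut*. There are just $\binom{r+t}{t}$ ways to spread at most $t$ cuts over $r$ rounds, and different players need different locations.

## 3 The One-Turn Algorithm

### 3.1 The Inductive Hypothesis

Let $F_p(x)=n\,V_p(0,x)$. A *$j$-mark* of $p$ is a known point $y$ with $F_p(y)=j$. The following is the subsistence condition of [1], restated so that only cuts at multiples of $1/n$ are needed.

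**Definition 3.1.** Let $a<b$ be integers and let $c,d$ be known points. A *block* from $(a,c)$ to $(b,d)$ consists of disjoint sets of players $T\neq\emptyset$ and $U$, with $|T|+|U|=b-a$, such that:

- (B1) $F_p(d)\ge b$ for all $p\in T\cup U$.
- (B2) $F_p(c)\le a$ for all $p\in T$.
- (B3) If $U\ne\emptyset$, there is a known point $s$, the *separator*, with $F_p(s)\ge a+1$ for all $p\in T$ and $F_p(s)\le a+1$ for all $p\in U$.

The *size* of the block is $b-a$, and $a$ and $b$ are its *boundaries*. A *chain* is a sequence of blocks on disjoint sets of players, each starting where the previous one ends.

Our algorithms maintain a chain from $(0,0)$ to $(n,1)$. Initially it is a single block with all players in $T$. The player $p$ in a block of size 1 has $F_p(c)\le a$ and $F_p(d)\ge a+1$, so $c<d$ and $V_p(c,d)\ge1/n$. Thus a chain of blocks of size 1 is a proportionally fair assignment of subintervals.

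The next observation is immediate from the definition.

**Observation 3.2.** *Let $f$ be a player and let $W$ be a nonempty set of $b-a-1$ other players. Suppose that known points $c,s,d$ satisfy $F_f(c)\le a$ and $F_f(s)\ge a+1$, and that $F_p(s)\le a+1$ and $F_p(d)\ge b$ for all $p\in W$. Then $\{f\}$ from $(a,c)$ to $(a+1,s)$ and $W$ from $(a+1,s)$ to $(b,d)$ form a chain of two blocks, both with $U=\emptyset$.*

Whenever a block has $|T|=1$ and $U\neq\emptyset$, we replace it at once by these two blocks. We may therefore assume that **every block of size at least 2 has $|T|\ge2$**.

### 3.2 The Algorithm Description

Fix a block of size $k\ge2$ and a player $q$ in it. Let $N$ be the set of its other $k-1$ players, and note that $N\cap T\neq\emptyset$. When discussing one block we subtract $a$ from all positions and from all $F_p$, so that $a=0$ and $b=k$.

**Definition 3.3.** A *probe* at position $j\in[1,k-1]$ consists of a $j$-mark $y_j$ of $q$ and a set $A_j\subseteq N$ such that

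$$F_p(y_j)\ge j\ \text{ for } p\in A_j,\qquad F_p(y_j)\le j\ \text{ for } p\in N\setminus A_j .$$

When $j=1$ and $U\neq\emptyset$, we also require $y_1\le s$ if $q\in T$, and $T\subseteq A_1$ if $q\in U$.

A probed position $j$ is *late* if one of the following holds, and *early* otherwise.

- (L1) $A_j\cap T\neq\emptyset$ and $|A_j|\ge j$.
- (L2) $A_j\cap T=\emptyset$, $j\ge2$, and $|A_j|\ge j-1$.

By convention, position 0 is late and position $k$ is early, with $y_k=d$ and $A_k=N$.

Clause (L2) reserves one place on the left for a member of $T$, who will take the piece $(c,s)$. It is what allows one player to search where Late-Early uses two.

**Lemma 3.4.** *Suppose that $j\in[0,k-1]$ is late and $j+1$ is early, and let $z\in N$. With no further cuts, the block can be replaced by a chain on the same players that has a boundary at $\max(j,1)$ and has $q$ and $z$ in different blocks.*

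> **Algorithm One-Turn.** For each player $q$, in the given order:
>
> 1. If $q$'s block has size 1, go on to the next player.
> 2. Using probes by $q$, find a late position $j$ of the block such that $j+1$ is early.
> 3. Let $z$ be the player of the block who came before $q$ in the order. If there is none, let $z$ be any other player of the block.
> 4. Apply Lemma 3.4.

### 3.3 Implementation Details

A probe costs one cut, and $A_j$ is then found by evaluations. Players with $F_p(y_j)=j$ may be put in $A_j$ or left out.

The extra requirement at position 1 can always be met. If $q\in T$ and $y_1>s$, or if $q\in U$ and $y_1<s$, then (B3) shows that $s$ is itself a 1-mark of $q$, and we use it as $y_1$. For $q\in U$ we then have $y_1\ge s$, so all of $T$ may be put in $A_1$. Zero-value regions need no further attention.

For step 2 we use a theorem of Gilbert and Moore [8]: given positive weights $w_0,\dots,w_{k-1}$ with sum at most 1, there is a binary tree with leaves $0,\dots,k-1$ in left-to-right order in which leaf $j$ has depth at most $\lceil\log(1/w_j)\rceil+1$. We take

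$$w_j=\max\left\{\frac1{2k},\ \frac1{8m_j^2}\right\},\qquad m_j=\min(j+1,\,k-j).$$

These weights sum to at most $1/2+\pi^2/24<1$.

We descend the tree from the root. At a node whose children cover the leaves $[\ell,i-1]$ and $[i,u]$, we probe $i$. We go right if $i$ is late and left otherwise. At every node reached, $\ell$ is late and $u+1$ is early, so the final leaf $j$ is as required. The number of cuts is at most

$$\min\{\lceil\log k\rceil+2,\ \ 2\log m_j+5\}.\tag{3.1}$$

### 3.4 Correctness Analysis

*Proof of Lemma 3.4.* First let $j=0$. Position 1 is early, so $A_1\cap T=\emptyset$. The requirement at position 1 then forces $q\in T$. Every $p\in N$ has $F_p(y_1)\le1$: for $p\in T$ because $p\notin A_1$, and for $p\in U$ because $y_1\le s$. Apply Observation 3.2 with $f=q$, $W=N$, and $y_1$ as the middle point. This leaves $q$ alone in a block.

Now let $j\ge1$. Since $j+1$ is early,

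$$|A_{j+1}|\le j\qquad\text{and}\qquad|A_{j+1}\setminus T|\le j-1.\tag{3.2}$$

This also holds for $j+1=k$, because $N$ meets $T$. Following [1], define the left and inside players by

$$L=A_j\cap A_{j+1},\qquad I=A_{j+1}\setminus A_j .$$

Call a set $X$ of $j$ players of the block *admissible* if $L\subseteq X$, $I\cup\{q\}\not\subseteq X$, and one of the following holds.

- (X1) $X\subseteq A_j\cup\{q\}$ and $X\cap T\neq\emptyset$.
- (X2) $j\ge2$, $X\cap T$ is a single player $f$, and $X\setminus\{f\}\subseteq A_j\cup\{q\}$.

**An admissible set gives a chain.** Under (X1), the sets $X\cap T$ and $X\cap U$ form a block from $(0,c)$ to $(j,y_j)$, with the old separator. Under (X2), Observation 3.2 gives a chain on $X$ from $(0,c)$ to $(j,y_j)$, in which $f$ receives $(c,s)$.

Among the $k-j$ players outside $X$, let $T'$ consist of those in $I\cup\{q\}$ and let $U'$ be the rest. We check that these form a block from $(j,y_j)$ to $(k,d)$ with separator $y_{j+1}$. The set $T'$ is nonempty, and (B1) is inherited. Every $p\in T'$ has $F_p(y_j)\le j$ and $F_p(y_{j+1})\ge j+1$. Since $L\subseteq X$, every $p\in U'$ lies in $N\setminus A_{j+1}$, so $F_p(y_{j+1})\le j+1$.

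If $T'=\{q\}$, then $q$ ends up alone in a block, by the convention following Observation 3.2. So it suffices to find an admissible $X$ that either contains $I$ or contains exactly one of $q$ and $z$.

**A special case.** Suppose that $j\ge2$, $L\cap T=\emptyset$, $|L|=j-1$, and $I\ne\emptyset$. By (3.2), $I$ is a single player of $T$. Then $X=L\cup I$ is admissible by (X2) and contains $I$. From now on, assume that we are not in this case.

**Sending $q$ right.** If $L$ meets $T$, let $K=L$. Otherwise let $K=L\cup\{f\}$, where $f\in A_j\cap T$ if $j$ satisfies (L1), and $f$ is any member of $N\cap T$ if $j$ satisfies (L2). By (3.2), $|K|\le j$.

Add members of $A_j$ to $K$ to obtain a set $X$ of size $j$. There are enough of them, since $|K\cup A_j|\ge j$ under either clause. We have $q\notin X$, and $X$ satisfies (X1) under (L1) and (X2) under (L2). So $X$ is admissible, and we are done if $z\in X$ or $I\subseteq X$.

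**Sending $q$ left.** Otherwise $z\notin X$ and $I\not\subseteq X$. In particular $I\neq\emptyset$, so $|L|\le j-1$. We replace some $x\in X\setminus L$ by $q$. The new set contains $L$ and $q$, and it contains neither $z$ nor all of $I$. It remains to choose $x$ so that (X1) or (X2) holds.

If $q\in T$, take any $x\in X\setminus L$ under (L1), and take $x=f$ under (L2). The new set satisfies (X1).

If $q\in U$, then any $x\in X\setminus K$ preserves (X1) under (L1) and (X2) under (L2). Such an $x$ exists unless $|K|=j$, which would mean that $L\cap T=\emptyset$ and $|L|=j-1$. For $j\ge2$ this is the special case, which we excluded. For $j=1$, (3.2) and the requirement at position 1 give $A_2\subseteq T\subseteq A_1$, contradicting $I\neq\emptyset$. ∎

By Lemma 3.4 and induction, every block contains at most one player who has already been processed. So step 3 is well defined, and at the end every block has size 1.

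### 3.5 Complexity Analysis

By (3.1), no player cuts more than $\lceil\log n\rceil+2$ times. To bound the total, define the *width* of an application of Lemma 3.4 to be $\min(j',k-j')$, where $j'=\max(j,1)$.

**Observation 3.5.** *In any sequence of applications of Lemma 3.4 to a chain on $m$ players, at most $m/x$ have width at least $x$.*

*Proof.* Each such application creates a boundary at distance at least $x$ from all earlier boundaries, including the two ends of the chain. ∎

An application of width $w$ has $m_j\le2w$, so its search costs at most $2\log w+7$ cuts. Also, $\log w$ is at most the number of integers $i\ge0$ with $2^i\le w$. The total number of cuts is therefore at most

$$7n+2\sum_{i\ge0}\frac n{2^i}=11n .$$

This proves Theorem 1.1. The same argument shows that One-Turn, started on any block of size $k$, finishes that block with at most $11k$ cuts.

One can also let $q$ repeat steps 2 and 4, with $z$ arbitrary, until $q$ is alone. Then every player leaves with a final piece at the end of their turn. The bound of $11n$ cuts still holds, although the per-player bound is no longer guaranteed.

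## 4 The Batched Algorithm

This section proves the upper bounds of Theorem 1.3.

### 4.1 Few Rounds

For completeness we recall the algorithm of [4, 7]. Let $K=\lceil n^{1/r}\rceil$. All blocks will have $U=\emptyset$.

In each round, for each block of size $k$, choose positions $0=j_0<\dots<j_\ell=k$ with $\ell\le K$ and gaps at most $\lceil k/K\rceil$. Every player of the block marks $j_1,\dots,j_{\ell-1}$. For $i=1,\dots,\ell-1$, form a block from the $j_i-j_{i-1}$ unplaced players with the leftmost $j_i$-marks, and end it at the rightmost of those marks. The remaining players form the last block.

After $r$ rounds all blocks have size 1, and at most $rn(K-1)\le rn^{1+1/r}$ cuts have been made. Taking $\lceil\log n\rceil$ rounds gives $O(n\log n)$ cuts. This proves the upper bound whenever $r/\log n$ is bounded by a constant.

### 4.2 Many Rounds

**Lemma 4.1.** *Consider a block of size $k$, and an integer $g\ge2$ with $2g+2\le k\le g^2$. With three rounds and at most $8g$ cuts, we can apply Lemma 3.4 to the block with width at least $g$.*

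*Proof.* In the first round, any $2g+2$ players of the block each make a $g$-mark and a $(k-g)$-mark. Sort these players by their $g$-marks, and separately by their $(k-g)$-marks, breaking ties arbitrarily. Some player $q$ is neither among the first $g$ in the first order nor among the last $g+1$ in the second. We use $q$'s two marks as probes.

The players before $q$ in the first order may be put in $A_g$, so position $g$ is late. The players after $q$ in the second order may be left out of $A_{k-g}$. Then $|A_{k-g}|\le k-g-2$, so position $k-g$ is early.

In the second round, $q$ probes the multiples of $g$ strictly between $g$ and $k-g$. There are at most $k/g\le g$ of them. Now some late probed position is followed, at distance at most $g$, by an early one. In the third round, $q$ probes all positions between these two.

This gives a late $j\in[g,k-g-1]$ with $j+1$ early. The number of cuts is at most $(4g+4)+2g\le8g$. ∎

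> **Algorithm Batched**, with an integer parameter $R\ge9$. Set $m=n$.
>
> 1. While $m\ge R^2$, perform the following *phase*.
>    - Let $g=\lceil m/R\rceil$.
>    - Repeat $R$ times: apply Lemma 4.1 in parallel to all blocks of size at least $2g+2$.
>    - Set $m=2g+1$.
> 2. Run One-Turn on all blocks in parallel, with one cut per block per round.

We claim that all blocks have size at most $m$ at the start and at the end of each phase. Suppose this holds at the start. Lemma 4.1 is applicable because $g^2\ge m^2/R^2\ge m$. After $i$ repetitions every block has size at most $\max(2g+1,\,m-ig)$. Since $Rg\ge m$, the claim holds at the end.

A phase takes $3R$ rounds. By Observation 3.5 it applies Lemma 4.1 at most $n/g$ times, so it makes at most $8n$ cuts. Since $2g+1\le3m/R\le m/\sqrt R$, there are at most $2\log n/\log R$ phases. Step 2 takes at most $11R^2$ rounds and $11n$ cuts. In total the algorithm uses at most

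$$13R^2\log n\ \text{ rounds}\qquad\text{and}\qquad\frac{16\,n\log n}{\log R}+11n\ \text{ cuts.}$$

Let $\rho=r/\log n$. By Section 4.1 we may assume $\rho\ge13\cdot81$. Take $R=\lfloor\sqrt{\rho/13}\rfloor$. Then there are at most $r$ rounds, and $\log R=\Omega(\log2\rho)$. The term $11n$ is absorbed, because $r\le n$ implies $\log2\rho\le2\log n$. This proves the upper bounds of Theorem 1.3.

One nonadaptive batch of evaluations after each round suffices here, and Section 4.1 needs none. So the same asymptotic bounds hold if batches of evaluations also count as rounds.

## 5 The Lower Bounds

### 5.1 Rounds

The strategy of confining each player's value to a few hard-to-reach pieces appears in the query lower bounds of [5, 6]. What we add is a labeling of these pieces that free evaluations cannot affect.

**Lemma 5.1.** *Let $\eta>0$. Suppose that a deterministic $r$-round algorithm gives every player value at least $\eta$ on every instance with positive densities. Then there is such an instance on which, for every integer $t\ge0$, at most $\binom{r+t}{t}$ players make at most $t$ cuts.*

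*Proof.* Let $\delta=\eta/(2r)$. After round $i$, the adversary has a partition of the cake into intervals, called *cells*, and every known point is an endpoint of a cell. It has fixed a positive value $V_p(C)$ for every player $p$ and cell $C$. These values determine the answers to all evaluations.

The cells carry distinct labels in $\mathbb Z_{\ge0}^{\,i}$. The *weight* of a cell is the sum of the entries of its label. A cell is *remote* for $p$ if its weight exceeds the number of cuts that $p$ has made. The invariant is that the cells remote for $p$ have total value at most $i\delta$ to $p$. Initially there is one cell, with the empty label.

Consider the next round. If a query $\mathrm{Cut}_p(\alpha)$ has $\alpha=V_p(0,x)$ for an endpoint $x$ of a cell, the answer is $x$. Otherwise $\alpha$ lies strictly between the values of $V_p(0,\cdot)$ at the two ends of a unique cell, and we say that $\alpha$ *lands* in that cell.

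Fix a cell $C$. Let $m_p$ be the number of distinct values asked of $p$ that land in $C$, and let $M=\max_p m_p$. Divide $C$ into equally long cells $C_0,\dots,C_M$, from left to right. The label of $C_\ell$ is the label of $C$ followed by $\ell$. For each player $p$, answer the $\ell$-th smallest value landing in $C$ with the left endpoint of $C_\ell$.

These answers fix positive values to $p$ for $C_0,\dots,C_{m_p-1}$, and a positive total for $C_{m_p},\dots,C_M$. Distribute this total so that each of these cells gets a positive amount, and the cells $C_\ell$ with $\ell>m_p$ together get at most $\delta V_p(C)$.

If $C$ was not remote for $p$ and $\ell\le m_p$, then $C_\ell$ is not remote for $p$, because $p$ has just made at least $m_p$ more cuts. So the value of $p$'s remote cells grows by at most $\delta\sum_C V_p(C)=\delta$, and the invariant holds.

After round $r$, spread each value uniformly over its cell. This gives an instance with positive densities that is consistent with all the answers. Each piece is a union of cells and is worth at least $\eta>r\delta$ to its owner. So it contains a cell that is not remote for its owner. The players who made at most $t$ cuts therefore own distinct cells of weight at most $t$. There are only $\binom{r+t}{t}$ labels of weight at most $t$. ∎

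*Proof of the lower bounds in Theorem 1.3.* Let $x>0$ be real and let $t=\lfloor x\rfloor$. If $\binom{r+t}{t}\le n/2$, then by Lemma 5.1 at least $n/2$ players make more than $x$ cuts, for a total of at least $nx/2$. It remains to choose $x$.

Suppose first that $\rho=r/\log n\ge1$. Take $x=\log n/(32\log2\rho)$, so that $x\le r$. The function $(2er/u)^u$ is increasing for $0<u\le r$, and hence $\binom{r+t}{t}\le(2er/x)^x$. The logarithm of the right side is

$$x\,\big(\log(32e)+\log2\rho+\log\log2\rho\big)\ \le\ 9x\log2\rho\ <\ \tfrac12\log n .$$

So $\binom{r+t}{t}\le\sqrt n\le n/2$.

Suppose next that $r\le\log n$ and $n^{1/r}\ge4e$. Take $x=rn^{1/r}/(4e)$, so that $x\ge r$. Then

$$\binom{r+t}{r}\le\left(\frac{2ex}{r}\right)^r=\frac n{2^r}\le\frac n2 .$$

Finally, suppose that $r\le\log n$ and $n^{1/r}<4e$. Then $rn^{1+1/r}=O(n\log n)$, and the first case, applied with $\lceil\log n\rceil$ rounds, gives $\Omega(n\log n)$ cuts. ∎

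### 5.2 The Busiest Player

We use the instances of Woeginger and Sgall [12]. The cake contains disjoint *windows* $W_0,\dots,W_n$, from left to right. Each window contains $n$ disjoint closed intervals, called *slots*, numbered from left to right and assigned one to each player. A player has value $1/(n+1)$ spread uniformly over their slot in each window, and no value elsewhere.

Let $\pi$ be a bijection from the players to $[1,n]$. For $1\le j\le n-1$, window $W_j$ *fits* $\pi$ if slot $j$ belongs to the player with $\pi(p)=j$ and the earlier slots belong to the players with $\pi(p)<j$. The following lemma is essentially from [12].

**Lemma 5.2.** *Suppose that $W_1,\dots,W_{n-1}$ all fit $\pi$. Then every proportionally fair assignment of subintervals has left-to-right order $\pi$.*

*Proof.* Extend the pieces so that they cover the cake, and let $p_j$ own the $j$-th piece $(x_{j-1},x_j)$. Since $1/n>1/(n+1)$, each piece overlaps at least two of its owner's slots. By induction from the left, $x_j$ lies to the right of the left end of $p_j$'s slot in $W_j$. By induction from the right, $x_j$ lies to the left of the right end of $p_{j+1}$'s slot in $W_j$. So $p_j$ precedes $p_{j+1}$ in $W_j$.

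If $\pi(p_j)\ge j$, then $p_j$'s slot in $W_j$ has number at least $j$, and therefore $\pi(p_{j+1})\ge j+1$. Thus $\pi(p_j)\ge j$ for all $j$, which forces equality. ∎

Our adversary pushes players down a binary tree, a device familiar from lower bounds for sorting [3]. Here it is arranged so that only a player's own cuts push that player down.

*Proof of Theorem 1.2.* Let $h=\lfloor\log(n+1)\rfloor$, and assume $h\ge2$, as otherwise there is nothing to prove. Suppose that no player ever makes more than $h-2$ cuts.

Form a binary tree of integer intervals with root $[1,2^h-1]$. The children of a node are the two halves that remain when its midpoint is deleted. The leaves are singletons, at depth $h-1$.

**The state.** The adversary keeps a current node $v$. Exactly $|v|$ players are *live*, and each sits at a node in the subtree of $v$. The others are *frozen* at distinct positions outside $v$. A bijection $\pi$ is *compatible* if it maps each frozen player to their position and each live player into their node. The adversary maintains four invariants.

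1. For each proper descendant $w$ of $v$, fewer than $|w|$ live players sit in the subtree of $w$.
2. The depth of a live player's node is at most the number of cuts that player has made. In particular, nobody sits at a leaf.
3. The windows $W_0$, $W_n$, and $W_j$ for $j\notin v$ have all their slots assigned. Those with $1\le j\le n-1$ fit every compatible $\pi$.
4. In every other window $W_j$, the assigned slots form a prefix and a suffix. For every compatible $\pi$, the players in the prefix have $\pi(p)<j$ and those in the suffix have $\pi(p)>j$.

Initially $v$ is the root and all live players sit there. The other players are frozen at the positions beyond $2^h-1$, and the windows in invariant 3 are filled accordingly.

A compatible $\pi$ exists whenever at most $|w|$ live players sit in the subtree of each node $w$: assign free positions to players from the bottom of the tree upward. By invariants 3 and 4, the slot assignment can be completed to fit any compatible $\pi$.

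**Answering evaluations.** Every known point other than 0 and 1 will lie in an assigned slot. All unassigned slots of that window lie on the same side of this slot. So every completion gives the same answer, and the adversary returns it.

**Answering cuts.** The adversary returns the leftmost valid point. For $\alpha>0$, the answer to $\mathrm{Cut}_p(\alpha)$ lies in $p$'s slot in a window $W_j$ that depends only on $\alpha$. If that slot is already assigned, the answer is determined.

Otherwise $j\in v$. If $p$ is live and $p$'s node contains $j$, move $p$ to a child $w$ that does not contain $j$. Whether or not $p$ moved, all positions available to $p$ now lie strictly on one side of $j$. Give $p$ the leftmost free slot of $W_j$ if they are smaller than $j$, and the rightmost free slot otherwise.

Only invariant 1 can now fail, and only because exactly $|w|$ live players sit in the subtree of $w$. In that case choose a compatible $\pi$, freeze the other live players at their positions under $\pi$, and set $v=w$. Complete all unfinished windows $W_i$ with $i\notin w$ so that they fit $\pi$. For each such $i$, the player at position $i$ is frozen and $w$ lies entirely on one side of $i$. So $W_i$ fits every bijection that remains compatible, and the invariants are restored.

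**The contradiction.** When the algorithm stops, $v$ is not a leaf, by invariant 2. By invariant 1, at least three players sit at $v$ itself. Exchanging two of them in a compatible $\pi$ gives a second compatible bijection. We obtain two instances that are consistent with all the answers, but that by Lemma 5.2 require different orders. The algorithm fails on one of them. ∎

## 6 Other Related Work

Sgall and Woeginger [10] achieve approximate proportional fairness deterministically with linearly many cuts. By Theorem 1.3, every such algorithm needs polynomially many rounds.

Randomization changes the picture. Even and Paz [7] achieve $O(n)$ expected cuts. Shah [11] achieves $O(n)$ expected queries of both kinds using disconnected pieces, whereas subintervals require $\Omega(n\log n)$ expected queries [2]. Our lower bounds make no claim about randomized algorithms.

According to [1], Shah has also announced a deterministic algorithm with $O_\epsilon(n)$ cuts and $O_\epsilon(n^{1+\epsilon})$ evaluations. That statement concerns evaluations rather than rounds. We have not seen its proof, which may share ideas with Section 4.2.

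## 7 Conclusion

A deterministic algorithm with linearly many cuts can ask each player for a single short turn. What it cannot avoid is waiting for answers polynomially many times. Two questions remain.

**Open Question 1:** Theorem 1.2 is proved only for subintervals. With disconnected pieces, is there a deterministic proportionally fair algorithm in which every player makes $O(1)$ cuts?

**Open Question 2:** The Batched algorithm may ask one player for many cuts. For every $r\ge\log n$, can the bound of Theorem 1.3 be attained with $O(\log n)$ cuts per player?
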